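# A SHORT COMPLEXITY PROOF FOR AN INTERIOR POINT METHOD FOR SEMIDEFINITE OPTIMIZATION BASED ON A HYPERBOLIC KERNEL FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Zhang bounded the number of iterations of a primal-dual interior-point method for semidefinite optimization whose kernel function contains the term $\coth^p t$, $p\ge2$. We give a short, self-contained proof of their bound. One matrix inequality, obtained from Schur triangularization and Jensen's inequality, reduces an iteration to a scalar gradient step on each eigenvalue. We use their default step-size, a threshold $\tau\ge1$ and an accuracy $\varepsilon\le n/2$. For update parameters bounded away from one, we also obtain the large-update bound $O\big(pn^{\frac{p+2}{2(p+1)}}\log\frac n\varepsilon\big)$ and the small-update bound $O\big(p\sqrt n\log\frac n\varepsilon\big)$ with constants independent of $p$.

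**Keywords.** Hyperbolic kernel function; Iteration bound; Schur triangularization; Semidefinite optimization.

**2020 MSC.** 90C22, 90C51.

## 1. Introduction

A primal-dual interior point method (IPM) for semidefinite optimization (SDO) alternates between reducing a parameter $\mu$ by a factor $1-\theta$ and taking steps until a barrier function falls below a threshold $\tau$. Large-update methods use $\theta=\Theta(1)$ and $\tau=O(n)$. Small-update methods use $\theta=\Theta(1/\sqrt n)$ and $\tau=O(1)$.

Peng et al. [11] replaced the logarithmic barrier by barriers built from self-regular kernel functions and reached the large-update bound $O(\sqrt n\log n\log\frac n\varepsilon)$. Bai et al. [1] then gave a general scheme of analysis for the eligible kernel functions in linear optimization. Wang et al. [14] treated a non-self-regular kernel function for SDO, and El Ghami et al. [4] extended the general scheme to SDO. Later, Touil and Chikouche [12] used a hyperbolic kernel function for SDO, and Guerdouh et al. [6] introduced the parameterized one considered here for linear optimization. Recently, Wu and Zhang [15, Theorem 3.11] analyzed the latter for SDO and obtained the iteration bound

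$$128(p+1)\,\Psi_0^{\gamma}\,\frac{\log(n/\varepsilon)}{\theta},\qquad \gamma:=\frac{p+2}{2(p+1)},\qquad \Psi_0:=\frac{2p+5}{4(1-\theta)}\big(\sqrt{2\tau}+\theta\sqrt n\big)^2. \tag{1.1}$$

Their proof follows the general scheme. It imports the eligibility conditions from [6] and a matrix form of exponential convexity from [11]. From [14] it takes a second-derivative estimate for trace functions, four further step-size lemmas, and a lemma on the update of $\mu$.

In this paper, we prove (1.1) without these results, for the default step-size of [15], $\tau\ge1$ and $\varepsilon\le n/2$. Remark 3.6 explains the last two conditions, which are implicit in [15]. The proof rests on two observations. First, the midpoint of the scaled primal and dual iterates after a step commutes with the current scaled iterate. Second, the kernel function is convex as a function of $t^2$, so replacing both iterates by their midpoint causes only a small error (Lemma 2.1). No matrix function is differentiated.

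Since $\Psi_0$ contains the factor $2p+5$, substitution into (1.1) gives large-update and small-update bounds with the factor $p^{1+\gamma}$, whereas [15] states them with the factor $p$. We prove the stated forms as well, uniformly in $p$, when $\theta$ is bounded away from one.

Several ideas come from earlier work. The proof of Lemma 2.1 adapts the classical argument behind Fan's comparison of the eigenvalues of a matrix with those of its Hermitian part [5]. Passing to the symmetric part of the primal-dual product is familiar in SDO [3, 8, 10], and the sum and difference of the scaled directions are used in full-step methods [2, 13]. The point $\rho$ in Lemma 2.2 comes from [1], and the counting argument in Lemma 3.3 is that of [11]. Our contribution is to combine these ideas into a direct analysis of the damped kernel step.

As for notation, $S^n$ is the space of real symmetric $n\times n$ matrices, with $\langle X,S\rangle=\operatorname{tr}(XS)$, eigenvalues $\lambda_i(\cdot)$ and the semidefinite order $\succeq$. The symbol $\|\cdot\|$ denotes the Frobenius norm of a matrix or the Euclidean norm of a vector, and $[x]_+=\max\{x,0\}$. Throughout, $p\ge2$, so that $\frac12<\gamma\le\frac23$.

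## 2. Preliminaries

### 2.1. Kernel function

The kernel function of [6, 15] can be written as

$$\psi(t)=\frac{t^2-1}{2}+\frac{\sinh^2(1)\coth(1)}{p}\left[\Big(\frac{\coth t}{\coth 1}\Big)^p-1\right],\qquad t>0.$$

Differentiation gives $\psi'(t)=t-g(t)$ and $\psi''(t)=1+g(t)h(t)$, where

$$g(t)=\Big(\frac{\coth t}{\coth1}\Big)^{p-1}\frac{\sinh^2 1}{\sinh^2t},\qquad h(t)=-\frac{g'(t)}{g(t)}=\frac{p-1}{\sinh t\cosh t}+2\coth t .$$

Both $g$ and $h$ are positive and decreasing, $g(1)=1$, and $g(t)\to\infty$ as $t\to0$. Hence $\psi(1)=\psi'(1)=0$, and $\psi''$ is decreasing and exceeds $1$. Also, $\psi''(1)<3.63+0.56(p-1)<p+\frac52$.

Taylor's formula gives $\psi(t)\ge\frac12(t-1)^2$ and $0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\frac12(1-t)^2$. Completing the square in the latter, we get the standard bounds

$$\tfrac12(t-1)^2\le\psi(t)\le\tfrac12\psi'(t)^2 . \tag{2.1}$$

### 2.2. Barrier function

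For $V\succ0$, the barrier function is $\Psi(V)=\sum_i\psi(\lambda_i(V))$. The matrix $\psi'(V)$ has the eigenvectors of $V$ and the eigenvalues $\psi'(\lambda_i(V))$. The following lemma is our only matrix inequality.

**Lemma 2.1.** *Let $\rho>0$, $L\ge0$, and let $M,E\in S^n$ satisfy $M\pm E\succeq\rho I$. Let $\phi$ be convex on $[\rho^2,\infty)$, with $\phi(s)+Ls$ nondecreasing there. Then the eigenvalues $w_i$ of $(M+E)(M-E)$ lie in $[\rho^2,\infty)$, and*

$$\sum_i\phi(w_i)\le\sum_i\phi\big(\lambda_i(M)^2\big)+L\|E\|^2 .$$

*Proof.* Put $Y=M+E$ and $Z=M-E$. The product $YZ$ is similar to $Y^{1/2}ZY^{1/2}\succeq\rho Y\succeq\rho^2I$, which proves the first claim.

By Schur's theorem [7, Theorem 2.3.1], a real matrix with real eigenvalues is triangular in some real orthonormal basis. If $u_1,\dots,u_n$ is such a basis for $YZ$, then

$$w_i=u_i^TYZu_i=(Yu_i)^T(Zu_i)=\|Mu_i\|^2-\|Eu_i\|^2 .$$

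Let $q_1,\dots,q_n$ be orthonormal eigenvectors of $M\succeq\rho I$. The matrix with entries $c_{ij}=(u_i^Tq_j)^2$ has all row and column sums equal to $1$, and $\|Mu_i\|^2=\sum_jc_{ij}\lambda_j(M)^2$. The monotonicity assumption and Jensen's inequality give

$$\phi(w_i)\le\phi\big(\|Mu_i\|^2\big)+L\|Eu_i\|^2\le\sum_jc_{ij}\,\phi\big(\lambda_j(M)^2\big)+L\|Eu_i\|^2 .$$

Summing over $i$ finishes the proof. ∎

### 2.3. The central path

Given $C\in S^n$, $b\in\mathbb R^m$ and linearly independent $A_1,\dots,A_m\in S^n$, we consider the pair

$$\min\big\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i\ \ \forall i,\ X\succeq0\big\},\qquad \max\Big\{b^Ty:\ \sum_iy_iA_i+S=C,\ S\succeq0\Big\}.$$

A feasible triple $(X,y,S)$ is strictly feasible if $X,S\succ0$. It lies on the central path if also $XS=\mu I$ for some $\mu>0$. For a strictly feasible triple and $\mu>0$, the Nesterov–Todd scaling [9] is

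$$P=\big[X^{\frac12}(X^{\frac12}SX^{\frac12})^{-\frac12}X^{\frac12}\big]^{-\frac12},\qquad V=\frac{PXP}{\sqrt\mu}=\frac{P^{-1}SP^{-1}}{\sqrt\mu}.$$

Thus $V^2$ is similar to $XS/\mu$. With $D_X=P\Delta XP/\sqrt\mu$ and $D_S=P^{-1}\Delta SP^{-1}/\sqrt\mu$, the search direction is defined by

$$\langle A_i,\Delta X\rangle=0\ \ \forall i,\qquad \sum_i\Delta y_iA_i+\Delta S=0,\qquad D_X+D_S=-\psi'(V). \tag{2.2}$$

In other words, $D_S$ is the orthogonal projection of $-\psi'(V)$ onto the span of the matrices $P^{-1}A_iP^{-1}$, and $D_X$ is the complementary projection. Put $\delta=\frac12\|\psi'(V)\|$. Orthogonality and (2.1) give

$$\|D_X\|,\ \|D_S\|\le\|D_X\pm D_S\|=2\delta,\qquad \Psi(V)\le2\delta^2. \tag{2.3}$$

We always use the default step-size of [15],

$$\alpha=\frac{1}{4(p+1)(4\delta+1)^{2\gamma}+1}. \tag{2.4}$$

### 2.4. Properties of the hyperbolic kernel function

We need one estimate for an inner step and one for an update of $\mu$.

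**Lemma 2.2.** *Let $\delta>0$, let $\alpha$ be given by (2.4), and define $\rho\in(0,1)$ by $\psi'(\rho)=-4\delta$. Then $\psi''(t)\le\frac1{2\alpha}$ and $\frac{g(t)}t\le\frac1{2\alpha}$ for all $t\ge\rho$.*

*Proof.* Since $\cosh\rho\le\cosh1$, we have $\frac{\coth\rho}{\coth1}\le\frac{\sinh1}{\sinh\rho}$. Therefore

$$\Big(\frac{\coth\rho}{\coth1}\Big)^{p+1}\le g(\rho)=\rho+4\delta\le4\delta+1 .$$

Put $z=(p+1)(4\delta+1)^{2\gamma}\ge3$, and recall that $2\gamma=1+\frac1{p+1}$. For $t\ge\rho$, it follows that

$$(p+1)g(t)\coth t\le(p+1)g(\rho)\coth\rho\le z\coth1\le\tfrac43z .$$

Now $h(t)\le(p+1)\coth t$ and $1/t\le\coth t$. So both $\psi''(t)$ and $g(t)/t$ are at most $1+\frac43z\le2z\le\frac1{2\alpha}$. ∎

Replacing $\mu$ by $(1-\theta)\mu$ replaces $V$ by $\beta V$, where $\beta=1/\sqrt{1-\theta}$. Along with $\Psi_0$ from (1.1), define

$$\Psi_1=\tau+\frac{\theta}{2(1-\theta)}\big(\sqrt{2\tau}+\sqrt n\big)^2,\qquad\Psi_*=\min\{\Psi_0,\Psi_1\}.$$

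**Lemma 2.3.** *If $0<\theta<1$ and $\Psi(V)\le\tau$, then $\Psi(\beta V)\le\Psi_*$.*

*Proof.* For every $t>0$,

$$\psi(\beta t)\le\frac{2p+5}{4}\,\beta^2\big(\sqrt{2\psi(t)}+\theta\big)^2 .$$

Indeed, if $\beta t\le1$, then $\psi(\beta t)\le\psi(t)$. Otherwise, $\psi(\beta t)\le\frac12\psi''(1)(\beta t-1)^2$, and (2.1) gives $0<\beta t-1\le\beta(t-1+\theta)\le\beta(\sqrt{2\psi(t)}+\theta)$. Summing over the eigenvalues of $V$ and using the triangle inequality in $\mathbb R^n$, we obtain $\Psi(\beta V)\le\Psi_0$.

Next, $\psi'(t)\le t$ gives $\Psi(\beta V)\le\Psi(V)+\frac12(\beta^2-1)\|V\|^2$. By (2.1), $\|V\|\le\|V-I\|+\sqrt n\le\sqrt{2\tau}+\sqrt n$. Hence $\Psi(\beta V)\le\Psi_1$. ∎

## 3. The algorithm and its complexity

We now state the method of [15]. Its iteration count is the total number of inner iterations.

**Algorithm 3.1.**

> **Input:** $p\ge2$, $\tau\ge1$, $\varepsilon>0$, $\theta\in(0,1)$, $\mu=1$, and a strictly feasible $(X,y,S)$ with $\Psi(V)\le\tau$.
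>
> **while** $n\mu\ge\varepsilon$ **do** (outer iteration)
>
> > $\mu:=(1-\theta)\mu$, and update $V$.
> >
> > **while** $\Psi(V)>\tau$ **do** (inner iteration)
> >
> > > Solve (2.2) and compute $\alpha$ from (2.4).
> > >
> > > $(X,y,S):=(X,y,S)+\alpha(\Delta X,\Delta y,\Delta S)$, and update $V$.

A subscript $+$ marks quantities after one inner iteration. Put

$$M=V-\tfrac\alpha2\psi'(V),\qquad E=\tfrac\alpha2(D_X-D_S).$$

Then $V+\alpha D_X=M+E$ and $V+\alpha D_S=M-E$, so

$$X_+=\sqrt\mu\,P^{-1}(M+E)P^{-1},\qquad S_+=\sqrt\mu\,P(M-E)P. \tag{3.1}$$

By (2.3), $\|E\|=\alpha\delta$. If $v_i=\lambda_i(V)$, then the eigenvalues of $M$ are $\hat v_i=v_i-\frac\alpha2\psi'(v_i)$.

**Theorem 3.2.** *An inner iteration preserves strict feasibility, and $\Psi(V_+)\le\Psi(V)-\frac32\alpha\delta^2$.*

*Proof.* Take $\rho$ as in Lemma 2.2. Since $\psi'(v_i)\ge-2\delta$, we have $v_i>\rho$ and

$$2\delta\le\psi'(v_i)-\psi'(\rho)\le\frac{v_i-\rho}{2\alpha}.$$

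Thus $V\succeq(\rho+4\alpha\delta)I$, and (2.3) gives $M\pm E\succeq\rho I$. By (2.2) and (3.1), the new triple is strictly feasible, and $V_+^2$ is similar to $(M+E)(M-E)$.

Let $\phi(s)=\psi(\sqrt s)$. Then $\phi'(t^2)=\frac12\big(1-g(t)/t\big)$ increases with $t$, and by Lemma 2.2 it is at least $-\frac1{4\alpha}$ for $t\ge\rho$. Lemma 2.1 with $L=\frac1{4\alpha}$ yields

$$\Psi(V_+)\le\sum_i\psi(\hat v_i)+\tfrac14\alpha\delta^2 .$$

As $v_i,\hat v_i\ge\rho$, Taylor's formula and Lemma 2.2 give

$$\psi(\hat v_i)\le\psi(v_i)-\frac\alpha2\psi'(v_i)^2+\frac1{4\alpha}\Big(\frac\alpha2\psi'(v_i)\Big)^2=\psi(v_i)-\frac{7\alpha}{16}\psi'(v_i)^2 .$$

Since $\sum_i\psi'(v_i)^2=4\delta^2$, we conclude that $\Psi(V_+)\le\Psi(V)-\frac74\alpha\delta^2+\frac14\alpha\delta^2$. ∎

**Lemma 3.3.** *If $\Psi(V)\ge1$, then*

$$\Psi(V)^\gamma-\Psi(V_+)^\gamma\ \ge\ \frac{1}{64(p+1)}\Big(\frac{2\delta^2}{\Psi(V)}\Big)^{1-\gamma}\ \ge\ \frac1{64(p+1)} .$$

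*Proof.* Put $x=2\delta^2$, so that $x\ge\Psi(V)\ge1$ by (2.3). Then $(4\delta+1)^{2\gamma}\le(\sqrt8+1)^{4/3}x^\gamma\le6x^\gamma$, and hence $1/\alpha\le24(p+2)x^\gamma$. By the concavity of $s\mapsto s^\gamma$ and Theorem 3.2,

$$\Psi(V)^\gamma-\Psi(V_+)^\gamma\ge\gamma\,\Psi(V)^{\gamma-1}\cdot\tfrac34\alpha x\ge\frac{\gamma}{32(p+2)}\Big(\frac{x}{\Psi(V)}\Big)^{1-\gamma}.$$

Finally, $\frac{\gamma}{32(p+2)}=\frac1{64(p+1)}$. ∎

We can now prove the theorem of Wu and Zhang.

**Theorem 3.4.** *Let $p\ge2$, $\tau\ge1$, $0<\theta<1$ and $0<\varepsilon<n$. Then Algorithm 3.1 stops after at most*

$$64(p+1)\,\Psi_*^{\gamma}\left\lceil\frac{\log(n/\varepsilon)}\theta\right\rceil$$

*inner iterations. If $\log(n/\varepsilon)\ge\theta/2$, in particular if $\varepsilon\le n/2$, this number is at most*

$$128(p+1)\,\Psi_0^{\frac{p+2}{2(p+1)}}\,\frac{\log(n/\varepsilon)}\theta .$$

*Proof.* By Lemma 2.3, each inner loop begins with $\Psi(V)\le\Psi_*$. By Lemma 3.3, it has at most $64(p+1)\Psi_*^\gamma$ steps. The $k$-th outer iteration takes place only if $n(1-\theta)^{k-1}\ge\varepsilon$, which forces $(k-1)\theta<\log(n/\varepsilon)$. This proves the first bound. The second follows because $\Psi_*\le\Psi_0$ and $\lceil z\rceil\le2z$ for $z\ge\frac12$. ∎

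The proof of (1.1) is now complete. For fixed $p$, both asymptotic bounds of [15] follow by substitution. The next corollary makes them uniform in $p$.

**Corollary 3.5.** *Let $p\ge2$, $\tau\ge1$ and $0<\varepsilon\le n/2$, and let $\theta$ be bounded away from one. With constants independent of $p$, the number of inner iterations is*

1. *$O\big(pn^{\frac{p+2}{2(p+1)}}\log\frac n\varepsilon\big)$ if $\tau=O(n)$ and $\theta=\Theta(1)$;*
2. *$O\big(p\sqrt n\log\frac n\varepsilon\big)$ if $\tau=O(1)$ and $\theta=\Theta(1/\sqrt n)$.*

*In case 1, the choice $p=\max\{2,\frac12\log n-1\}$ gives $O\big(\sqrt n\log n\log\frac n\varepsilon\big)$ for $n\ge2$.*

*Proof.* In case 1, $\Psi_*\le\Psi_1=O(n)$, and Theorem 3.4 applies. The stated choice of $p$ gives $n^\gamma\le e\sqrt n$.

In case 2, we show that each inner loop has $O(p)$ steps. Put

$$r=1+\tfrac1p,\qquad\omega=\beta r,\qquad\kappa=\omega-1,\qquad G(V)=\tfrac12\sum_i\big[\lambda_i(V)^2-\omega^2\big]_+ .$$

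We first check that $G(V)\le7\beta^2\tau$ throughout the loop. On $[1,r]\subseteq[1,\frac32]$ we have $\sinh t\cosh t<6$, so $h\ge p/6$. Thus $g(r)\le e^{-1/6}\le\frac67$, and $\psi'(t)\ge t/7$ for $t\ge r$. Integration gives $\frac12[t^2-r^2]_+\le7\psi(t)$, so the bound on $G$ holds just after the update of $\mu$.

In an inner iteration, $\hat v_i\le\max\{v_i,1\}$. This is clear for $v_i\ge1$, and for $v_i<1$ it follows from $-\psi'(v_i)\le(1-v_i)/(2\alpha)$. Lemma 2.1 with $\phi(s)=\frac12[s-\omega^2]_+$ and $L=0$ then gives $G(V_+)\le G(M)\le G(V)$, so the bound persists.

Next, $\psi'$ is concave, $\psi'(1)=0$ and $\psi'(\omega)\ge\frac17$. For $t\le\omega$, this gives $|t-1|\le7\kappa|\psi'(t)|$, and hence $\psi(t)\le(t-1)\psi'(t)\le7\kappa\psi'(t)^2$. For $t>\omega$, we have

$$\psi(t)\le\psi(\omega)+\tfrac12(t^2-\omega^2)\le7\kappa\psi'(t)^2+\tfrac12(t^2-\omega^2).$$

Summing over the eigenvalues yields $\Psi(V)\le28\kappa\delta^2+7\beta^2\tau$. Therefore $2\delta^2/\Psi(V)\ge1/(28\kappa)$ whenever $\Psi(V)>14\beta^2\tau$. Applying Lemma 3.3 above and below this level, we bound the length of the loop by

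$$64(p+1)\Big[(28\kappa)^{1-\gamma}\Psi_*^\gamma+(14\beta^2\tau)^\gamma\Big].$$

Here $1/p\le\kappa=O(\theta+1/p)$, so $\kappa\Psi_*=O(\theta\Psi_1+\Psi_0/p)=O(1)$. Consequently,

$$\kappa^{1-\gamma}\Psi_*^\gamma=\kappa^{-\frac1{p+1}}(\kappa\Psi_*)^\gamma\le p^{\frac1{p+1}}(\kappa\Psi_*)^\gamma=O(1),$$

and the loop has $O(p)$ steps. ∎

**Remark 3.6.** Some restriction on $\varepsilon$ is needed in (1.1). That expression tends to $0$ as $\varepsilon\uparrow n$, although the first outer iteration is still performed.

The condition $\tau\ge1$ supplies the hypothesis $\Psi(V)\ge1$ of [15, Theorem 3.8], and (1.1) fails for sufficiently small $\tau$. Indeed, let $n=1$ and start from $V=1$. Then $D_XD_S=0$, and for $V>1$ Lemma 2.2 gives

$$V_+^2-1=V^2-1-\alpha V\psi'(V)\ge\tfrac12(V^2-1).$$

So the length of the first inner loop tends to infinity as $\tau\to0$, while $\Psi_0$ stays bounded.

Smaller thresholds are nevertheless covered by Theorem 3.2. With $x=2\delta^2$, we always have $1/\alpha\le24(p+2)\max\{x,1\}^\gamma$. A step with $\Psi(V)<1$ therefore lowers $\Psi$ by at least $\Psi(V)/(32(p+2))$. For $0<\tau<1$, it suffices to add $\lceil32(p+2)\log(1/\tau)\rceil$ steps to the bound for each inner loop.

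## 4. Conclusions

We proved the iteration bound of Wu and Zhang, for their default step-size, $\tau\ge1$ and $\varepsilon\le n/2$, from one elementary matrix inequality and scalar estimates. For $\theta$ bounded away from one, the same tools give the large-update and small-update bounds with constants independent of $p$. Since the algorithm is unchanged, we refer to [15] for numerical results.

Lemma 2.1 does not depend on the hyperbolic form of $\psi$. It may therefore also shorten the analysis of other kernel functions for which $\psi(\sqrt s)$ is convex.
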